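# Tight Bounds for Local Reductions of Run-to-Completion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run-to-completion (RTC) controller may block its environment during any finite sequence of its own actions. The original synthesis procedure composes the plant with a small scheduler, and turns a GR(1) goal into a Streett goal of index 2. A hardcoded deadline avoids the second Streett pair, but needs a counter as large as the plant. We ask how much better one can do with a *local reduction*: a finite-state construction that follows the transitions of the plant and sees actions only through a fixed set of classes. Fix $k\ge1$ and consider deterministic plants with $N$ states. We show that keeping the Streett index at $k$ takes $\Theta(N/\log^kN)$ states in the worst case, when the reduction may be tailored to the plant but not to its initial state. For schedulers that know only $N$, it takes $\Theta(N)$ states, so the deadline is optimal. Our hard plants are explicit, and they also give witnesses of nearly linear size for the alternation hierarchy of the modal $\mu$-calculus.

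## I. Introduction

Controller synthesis for discrete event systems usually lets the environment win every race between controlled and uncontrolled events. Abd Alrahman, Braberman, D'Ippolito, Piterman and Uchitel [1] proposed *run-to-completion* control for applications where this is too pessimistic. An RTC controller may finish its response to a stimulus without interruption, provided that it eventually yields. The modeller does not have to bound the length of the response.

This flexibility has a cost. The procedure of [1] composes the plant with a two-state scheduler and adds the obligation to yield to the goal. A GR(1) goal [2], which amounts to one Streett pair, thus becomes a goal with two pairs, outside the scope of GR(1) solvers. Counting the steps of each response removes the second pair, but this is the practice that RTC was meant to replace.

In this paper, we show that no small scheduler avoids both costs. We study *local reductions*, which run a finite-state machine along the transitions of the plant and treat actions of the same class alike. They may add choices for either side, and may even hand the moves of one side to the other. For deterministic plants and goals of a fixed Streett index $k\ge1$, we prove three results.

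1. There are two plants with at most $N$ states, differing only in the initial state, such that a local reduction of index $k$ needs $\Omega(N/\log^kN)$ states to be correct on both.
2. For every plant, $O(N/\log^kN)$ states suffice to be correct from all initial states.
3. Suppose that the reduction leaves each side its own moves, as composition with a scheduler does, and must work for all plants with at most $N$ states. Then the worst-case cost is $\Theta(N)$.

The case $k=1$ shows that index 2 in [1] is optimal among local reductions of bounded size, already for the goal $\Box\Diamond a\to\Box\Diamond g$. These bounds concern the size of reductions. They do not bound the running time of arbitrary algorithms.

Sect. II recalls the background and Sect. III gives an example. Sect. IV defines local reductions, and Sect. V turns the example into the hard plants. Sect. VI presents the bounds, and Sect. VII discusses open questions and earlier work. The lower bounds are proved in the Appendix.

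## II. Background

Throughout, $k\ge1$ is fixed. Hidden constants may depend on $k$ and on the goal.

### A. Run-to-Completion Control

A *plant* $E$ is a finite deterministic labelled transition system whose actions are either controllable or uncontrollable. A *controller* $M$ is a finite transition system over the same actions. Goals are temporal formulas over *fluents*, which are Boolean variables set and cleared by actions.

**Definition II.1** *(RTC Control [1])* A controller $M$ is *RTC legal* for $E$ if the following hold in every reachable state $(e,m)$ of $E\|M$.

- Every controllable action enabled at $m$ is enabled at $e$.
- If $m$ enables an uncontrollable action, or is the target of an uncontrollable transition, then $m$ enables all uncontrollable actions enabled at $e$.

It is a *solution* for a goal $\varphi$ if, in addition, $E\|M$ is deadlock free and all its executions satisfy $\psi_c\wedge(\psi_e\to\varphi)$. Here $\psi_c$ says that, infinitely often, an uncontrollable action is taken or $E$ enables none. Dually, $\psi_e$ says that, infinitely often, a controllable action is taken or $M$ enables none.

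### B. Games

Games are played on finite graphs by Con (she) and Env (he). A player who cannot move loses. A bounded infinite sequence of natural numbers is *even* if its limit superior is even. In a parity game, Con wins the infinite plays whose sequence of priorities is even. A *Streett condition of index $k$* has the form $\bigwedge_{j=1}^k(\Box\Diamond a_j\to\Box\Diamond g_j)$. We use three standard facts.

- **(F1)** Parity games are positionally determined [3].
- **(F2)** Suppose that the winner of a play depends only on the set of labels seen infinitely often. Then the game is determined, and each player has one strategy that wins from the whole winning region, with memory bounded in terms of the number of labels [3].
- **(F3)** A Streett condition of index $k$ is recognised by a deterministic parity automaton with priorities $0,\dots,2k$ whose size depends only on $k$ [4]. A GR(1) condition with $n_a$ assumptions and $n_g$ guarantees becomes one Streett pair after adding counters with $O(n_an_g)$ states [5].

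Conversely, a parity condition with priorities $0,\dots,2k$ is a Streett condition of index $k$.

### C. Ordered Trees

A *tree* is a finite nonempty set $T\subset\mathbb N^{k+1}$ of *leaves*. The ancestor $x|_j$ of height $j$ is obtained by deleting the last $j$ coordinates of $x$. Tuples are compared lexicographically. Leaves with the same ancestor of height 1 form a *block*.

For a *cost* $i\in\{0,\dots,2k+2\}$, write $x\to_iy$ if $y|_{\lfloor i/2\rfloor}\le x|_{\lfloor i/2\rfloor}$, with strict inequality when $i$ is odd. Let $f_i(x)$ be the largest such leaf $y$, if there is one. Each $f_i$ is *monotone*: it preserves the order and its domain is upward closed. A sequence of costs $i_0,i_1,\dots$ is *affordable* if $f_{i_0},f_{i_1},\dots$ can be applied in turn to the largest leaf.

**Lemma II.1** *(Progress Measures and Universal Trees)*

(a) If $x_0\to_{i_0}x_1\to_{i_1}\cdots$ in a tree, then $i_0,i_1,\dots$ is even.

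(b) Let $G$ be a graph with at most $n$ vertices and with costs on its edges, all of whose infinite paths are even. There is a map $\mu$ from its vertices to a tree with at most $n$ leaves such that $\mu(v)\to_i\mu(w)$ for every edge $(v,w)$ of cost $i$.

(c) There is an explicit tree $T_n$ with $O(n\log^kn)$ leaves into which every such $G$ has such a map.

Parts (a) and (b) go back to [6]; see [7, Theorem 2]. Part (c) is due to [8]; see [9, Theorem 4]. By monotonicity, the paths of $G$ are affordable in every tree that contains the image of $\mu$.

## III. Motivating Example

Consider a machine with $r$ stages. At stage $i$, the controller runs a routine of $\ell_i$ steps, during which it must block a fatal interrupt. It then waits for one of three events: $\mathsf{repeat}$ restarts the routine, $\mathsf{fault}$ moves to stage $i-1$ (if $i>1$), and $\mathsf{service}$ moves to any stage. The goal is $\Box\Diamond\mathsf{fault}\to\Box\Diamond\mathsf{service}$.

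There are two obvious ways to express both the goal and $\psi_c$ with one Streett pair. We can impose the deadline $\max_i\ell_i$, which makes $\psi_c$ a safety condition. Alternatively, we can allow at most $r$ faults between services, which makes the goal a safety condition.

The two can be mixed. We set a soft deadline $t$, and count only the faults that follow an overrun. If $r_t$ routines are longer than $t$, this takes about $t(r_t+1)$ states. Now let the lengths follow the ruler sequence
$$1,2,1,4,1,2,1,\dots,n,\dots,1,2,1,4,1,2,1.$$
The machine has $\Theta(n\log n)$ states, and $t(r_t+1)\ge n$ for every $t\ge1$. This suggests a cost of $N/\log N$.

However, this calculation is not a lower bound. The controller of the machine never has a real choice. So a reduction could let the environment choose between two games, one checking the goal and the other checking $\psi_c$. We need plants on which no such device helps.

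## IV. Problem Statement

Fix a finite set $K$ of *action classes*, each either controllable or uncontrollable. Every action belongs to a class, and the fluents of the goal are set and cleared by whole classes. The *view* of a plant state is the set of classes enabled there.

**Definition IV.1** *(Local Reduction)* A *local reduction* $R$ has a finite set $Q$ of *modes*, one of them initial. To every pair of a view and a mode, it assigns an owner (Con or Env), a priority, and a set of *moves* in $(K\cup\{\varepsilon\})\times Q$.

On a plant with state set $S$, it defines a parity game on $S\times Q$. The owner of $(s,p)$ picks a move. The move $(\varepsilon,p')$ leads to $(s,p')$. For a move $(\kappa,p')$, the owner also picks a transition of class $\kappa$ from $s$ to some $s'$, and the play continues at $(s',p')$.

We say that $R$ *accepts* the plant if Con wins from the initial state and mode. It is *correct* on the plant if it accepts exactly when the RTC problem has a solution. It has *index $k$* if its priorities lie in $\{0,\dots,2k\}$. It is *direct* if only Con has moves of controllable classes and only Env has moves of uncontrollable classes.

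By (F3), allowing a Streett condition of index $k$ in place of priorities $0,\dots,2k$ changes the number of modes by at most a constant factor.

Composition with a deterministic scheduler that treats each class uniformly gives a direct local reduction. Its modes record the state of the scheduler and the values of the fluents. Indeed, a standard controller gains nothing by enabling controllable actions where an uncontrollable one is enabled, and elsewhere it may as well enable just one. This covers the construction of [1], whose livelock removal inspects only the view.

The next lemma is essentially the reduction of [1]. We derive it in the form that we need.

**Lemma IV.1** For every goal $\varphi$ of Streett index $k$, some direct local reduction with priorities $1,\dots,2k+2$ is correct on all plants.

*Proof.* At each step, Con chooses one of three options.

- *Act*, unless the last action was uncontrollable: she takes a controllable transition.
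- *Pass*, if an uncontrollable action is enabled: Env takes an uncontrollable transition.
- *Offer*, if a controllable action is enabled: Env either takes an uncontrollable transition or has Con take a controllable one.

She must ensure $\psi_c\wedge(\psi_e\to\varphi)$, where "$M$ enables none" is read as "Con passes". A finite-memory winning strategy is a solution, with the plays as its executions. Conversely, given a solution $M$, Con passes when $M$ enables no controllable action. Otherwise she offers if $M$ blocks no enabled uncontrollable action, and acts if it does. Legality and deadlock freedom make these options available, and every play is an execution of $E\|M$.

One bit per pair turns $\psi_e\to\varphi$ into a Streett condition of index $k$, and (F3) turns that into priorities $0,\dots,2k$. At each step that witnesses $\psi_c$, emit 2 plus the largest of these priorities since the previous such step. Everywhere else, emit 1. ∎

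Our problem is to determine how many modes it takes to bring the index back to $k$.

## V. Example Revisited

We use one controllable class, numbered 1, and uncontrollable classes $2,\dots,2k+2$, called *colours*. The goal is
$$\varphi_k=\bigwedge_{j=1}^k\big(\Box\Diamond(\text{colour }2j+1)\to\Box\Diamond(\text{a colour}\ge2j+2)\big).$$
An execution with infinitely many colours satisfies it exactly when its sequence of colours is even.

Let $T$ be a tree. A leaf is *final* if it is the smallest in its block. Let $d(x)=x$ if $x$ is final, and $d(x)=f_1(x)$ otherwise. For a colour $c\neq3$, let $h_c=f_c$, and let $h_3=f_2\circ f_1$. Thus $h_3(x)=f_3(x)$ if $x$ is final, and $h_3(x)=f_2(x)$ otherwise. All these maps are monotone.

**Definition V.1** *(Core Graph)* The vertices form *chains*, each a copy of $T$. Side $+$ consists of the chains $B^+$ and $H^+$. Side $-$ consists of $B^-$ and one chain $H^-_c$ for each colour $c$.

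Vertices of $B^\pm$ are *busy*, and their *natural owner* is Con. The others are *hubs*, and their natural owner is Env. The *ranked player* is Env on side $+$ and Con on side $-$. The chains are joined by the following *arcs*, where $c$ ranges over the colours.

| Arc | Class | Map |
|---|---|---|
| $B^+\to B^+$ | 1 | $d$ |
| $B^+\to H^+$ | 1 | identity |
| $H^+\to B^+$ | $c$ | $h_c$ |
| $B^-\to B^-$ | 1 | identity |
| $B^-\to H^-_c$ | 1 | $f_{c-1}$ |
| $H^-_c\to B^-$ | $c$ | identity |

An arc $J\to J'$ with map $f$ gives each $x\in J$ edges of its class, as follows. If the natural owner of $J$ is the ranked player, they go to all $y\in J'$ with $y\le f(x)$, and there are none if $f(x)$ is undefined. Otherwise $f$ is total, and they go to all $y\in J'$ with $y\ge f(x)$.

There are also *cross edges*. Every vertex of $B^+$ has an edge of class 1 to every vertex of side $-$. Every hub of side $-$ has an edge of every colour to every vertex of $B^+$.

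For $k=1$, side $+$ extends the machine of Sect. III. Blocks are stages, and the colours 2, 3, 4 are $\mathsf{repeat}$, $\mathsf{fault}$ and $\mathsf{service}$. The controller may now abandon a routine, but then the next fault need not lower the stage. On side $-$, the controller picks the colours, but cannot make their sequence even. The cross edges help neither natural owner. They serve to defeat reductions that exchange the roles of the players.

Let $b^\pm$ be the largest vertex of $B^\pm$. We turn the core graph into a plant.

- Each busy vertex $b$ gets an *entry state*, whose only transition has class 1 and leads to $b$. Edges from hubs to $b$ are redirected to this entry state.
- Each busy vertex gets a transition of colour 2 to a deadlock state $\mathsf{dead}$.
- Each hub gets a transition of every colour to a state $\mathsf{ok}$, which has a loop of colour 2.
- A new state $s^\pm$ has one transition, of colour 2, to the entry state of $b^\pm$.

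Every transition carries its own action, so the system is deterministic. It has $(2k+6)|T|+4$ states. Let $E^\pm_T$ be this system with initial state $s^\pm$.

**Lemma V.1** For every tree $T$, with or without the cross edges, the RTC problem for $\varphi_k$ has a solution on $E_T^+$ and none on $E_T^-$.

*Proof.* On $E_T^+$, the controller blocks the environment exactly at busy vertices. This is legal, since they are entered only by controllable actions. It moves from $x\in B^+$ to $d(x)$ until the leaf is final, and then to the hub with that leaf. So $\psi_c$ holds. If colour $c$ leads from hub $x$ towards the next hub $x'$, then $x\to_cx'$, because $x$ is final. By Lemma II.1(a), the sequence of colours is even. It is also even if $\mathsf{ok}$ is reached.

Suppose that $E_T^-$ has a solution. It must block the transitions to $\mathsf{dead}$ and allow all transitions out of hubs. Consider an execution that always moves from a hub $y\in H_c^-$ towards $y\in B^-$. If it visits finitely many hubs, it violates $\psi_c$. Otherwise it satisfies $\psi_e$, and each hub $y$ and the next hub $y'\in H^-_c$ satisfy $y\to_{c-1}y'$. By Lemma II.1(a), it violates $\varphi_k$. ∎

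## VI. Analysis

The lower bound holds even if the reduction has one more priority than index $k$ provides.

**Theorem VI.1** *(Lower Bound)* For every $q\ge2$, there is a tree $T$ with $O(q\log^kq)$ leaves with the following property. Every local reduction with at most $q$ modes and priorities in $\{0,\dots,2k+1\}$ that accepts $E_T^+$ also accepts $E_T^-$.

The proof is in the Appendix. It takes $T=T_n$ with $n=O(q)$, and first shows that, on this tree, a reduction gains nothing from the position of the play within a chain. A winning strategy on side $+$ can then be replayed on side $-$, where Con chooses each colour according to the priorities that the reduction has just emitted.

By Lemma V.1, correctness on two plants with at most $N$ states therefore takes $\Omega(N/\log^kN)$ modes. The soft deadlines of Sect. III match this bound.

**Theorem VI.2** *(Upper Bound)* Fix a goal of Streett index $k$. For every plant with $N\ge2$ states, some direct local reduction of index $k$ with $O(N/\log^kN)$ modes is correct on that plant for every choice of initial state.

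*Proof.* We extend the reduction of Lemma IV.1, using thresholds $t_1,\dots,t_{k+1}\ge1$ chosen below. After each move from a position of priority $i$, Con announces a *letter*: either $i$, or an odd number between $i$ and $2k+1$. If the sequence of letters is even, so is the original sequence of priorities.

A monitor reads the letters. For $1\le j\le k+1$, it has a counter $j$, which starts at 0 and is *full* at $t_j$. A fictitious counter 0 is always full. On a letter $i\in\{2j-1,2j\}$, the monitor acts as follows.

1. If $i=2j-1$, counter $j-1$ is full and counter $j$ is not, it increments counter $j$.
2. If $i=2j$ and counter $j$ is not full, it resets counter $j$.
3. It resets counters $1,\dots,j-1$.
4. It emits priority $i$ if counter $j$ is full, and $\max(i-2,0)$ otherwise.

All other positions have priority 0. If counter $k+1$ becomes full, Con loses at once. So the reduction is direct, has index $k$, and has $O(t_1\cdots t_{k+1})$ modes.

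*The monitor preserves evenness.* Let $i\in\{2j-1,2j\}$ be the limit superior of the letters. From some point on, counter $j$ is either always full or never full.

- If it is always full, the emitted limit superior is $i$.
- If it is never full and $i=2j$, the emitted limit superior is $2j-2$.
- If it is never full and $i=2j-1$, it is incremented only finitely often. Hence $j\ge2$. Moreover, counter $j-1$ is eventually never full, since it would stay full until the next letter $2j-1$ and cause an increment. Letters below $i$ then emit at most $2j-4$, so the emitted limit superior is $2j-3$.

In particular, the new reduction accepts only if the old one does.

*Con can keep the last counter from filling.* The old game has $n=O(N)$ positions. Restrict it to Con's winning region and a positional winning strategy, and give each edge the priority of its source as cost. Lemma II.1(b) gives a map $\mu$ into a tree with at most $n$ leaves. Call every leaf *rich*, and call a node of height $j$ rich if it has at least $t_j$ rich children. Suppose that the root is not rich.

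Consider a move of priority $i\in\{2j-1,2j\}$ along which $\mu$ changes from $x$ to $y$. Let $l$ be the height of the least common ancestor of $x$ and $y$. Con announces $i$ if $l\le j$, and $2l-1$ otherwise. With this rule, for every $j$, the letters $2j-1$ and $2j$ preserve the ancestor of height $j$, and the letter $2j-1$ moves to a strictly smaller child of it.

By induction on the play, the current leaf $x$ therefore satisfies two properties for every $j\ge1$.

- If counter $j$ is full, then $x|_j$ is rich.
- Otherwise, its value is at most the number of rich children of $x|_j$ greater than $x|_{j-1}$.

So counter $k+1$ never fills, and Con wins wherever she won before.

*Choice of thresholds.* Let $L=\lceil n^{1/(2k)}\rceil$ and $\lambda=\sum_{t\le L}1/t=\Omega(\log n)$. Let $n_j$ be the number of rich nodes of height $j$, so $n_0\le n$. We choose $t_1,\dots,t_k$ in turn. If $m_t$ nodes of height $j$ have at least $t$ rich children, then $\sum_tm_t=n_{j-1}$. Hence some $t\le L$ satisfies $tm_t\le n_{j-1}/\lambda$, and we take it as $t_j$.

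Finally, let $t_{k+1}=n_k+1$. Then the root is not rich, and
$$t_1\cdots t_{k+1}\le n/\lambda^k+L^k=O(N/\log^kN).\qquad∎$$

These thresholds depend on the plant. A scheduler that knows only its size cannot save the logarithms.

**Theorem VI.3** *(Optimality of Deadlines)* The smallest direct local reduction of index $k$ that is correct for $\varphi_k$ on all plants with at most $N$ states has $\Theta(N)$ modes.

*Proof.* For the upper bound, take $t_1=n+1$ and $t_2=\dots=t_{k+1}=1$ in the previous proof. Then no inner node of any tree with at most $n$ leaves is rich, and counter 1 is an ordinary deadline. The lower bound is proved at the end of the Appendix. ∎

**Corollary VI.1** Consider RTC control with the goal $\varphi_1$, which has the form $\Box\Diamond a\to\Box\Diamond g$. Suppose that a local reduction with $q$ modes, and with a GR(1) condition in place of priorities, is correct on all plants with at most $N$ states. If the condition has $n_a\ge1$ assumptions and $n_g\ge1$ guarantees, then $qn_an_g=\Omega(N/\log N)$. If the reduction is direct, then $qn_an_g=\Omega(N)$.

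*Proof.* Make the positions that violate a safety conjunct dead ends of Con. Then apply (F3), Lemma V.1 and Theorems VI.1 and VI.3. ∎

**Corollary VI.2** For every $q\ge2$, there is a transition system with $O(q\log^kq)$ states, two of which are $s^+$ and $s^-$, such that
$$\nu X_{2k+2}\,\mu X_{2k+1}\cdots\nu X_2\,\mu X_1.\ \langle1\rangle X_1\vee\Big([1]\mathit{false}\wedge\bigwedge_{c=2}^{2k+2}[c]X_c\Big)$$
holds at $s^+$ and fails at $s^-$. No modal $\mu$-calculus formula with at most $q$ subformulas and fixpoint priorities in $\{0,\dots,2k+1\}$ does so.

*Proof.* Take $E^\pm_T$ with transitions labelled only by their classes. The strategies in Lemma V.1 give the first claim. The evaluation game of a formula [3] is a local reduction with $O(q)$ modes, so Theorem VI.1 gives the second. ∎

## VII. Concluding Remarks and Future Directions

We showed that, in the worst case, a local reduction of RTC control must either add a Streett pair or use nearly as many modes as the plant has states. The construction of [1] takes the first option with a scheduler of constant size. A deadline takes the second, and tailoring the reduction to the plant saves a factor of order $\log^kN$ and no more.

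Two questions remain. For reductions that know only $N$ but need not be direct, our bounds are $\Omega(N/\log^kN)$ and $O(N)$. Also, our plants have large out-degree, and the proof uses that a reduction cannot name individual actions within a class. We do not know the answer for a fixed alphabet. Reductions that analyse the whole plant and then treat its states individually are outside our model.

### A. Related Works

The closest results are the strictness theorems for the $\mu$-calculus alternation hierarchy by Bradfield [10], Lenzi [11] and Arnold [12]. They exclude a single formula of lower index that works on all structures. Combined with the small model property, they give counterexamples of exponential size. We know of no earlier polynomial bound for all levels, whereas Corollary VI.2 gives one structure of nearly linear size that defeats all formulas of a given size. Feeding an automaton's priorities back into its input is the diagonal idea of [12], and is also familiar from the hierarchy of deterministic word automata [13].

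Universal trees underlie the algorithm of Jurdziński and Lazić [8], [9], and have recently been applied to Streett and Emerson–Lei games [14]. Czerwiński et al. [15] and Colcombet and Fijalkow [7] use them to bound the size of separating automata. Those are safety automata that read a single play. Our reductions are alternating, have parity conditions, and can inspect the branching of the plant. The sum over degrees in Theorem VI.2 adapts the counting argument for universal trees in [9], [15].

Lehtinen and Boker [16] trade states for priorities in their register games, reaching $O(\log N)$ priorities on structures of size $N$. We determine the price of removing one Streett pair when their number is fixed. Finally, the cost games in the Appendix are related to the letter games of good-for-games automata [17], [18].

## VIII. Appendix

We put the game of a reduction in a normal form and prove two lemmas about it. The two lower bounds follow.

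### A. Normal Form

Let $R$ have at most $q$ modes and priorities in $\{0,\dots,2k+1\}$. In $E_T^\pm$, all busy vertices have the same view, and so do all hubs and all entry states. We rewrite the game of $R$ in three steps, none of which changes the winner of a position.

1. We regard positions at the entry state of $b$ as positions at $b$ with fresh modes. Their moves become $\varepsilon$-moves.
2. We replace each option of moving into $\mathsf{ok}$ or $\mathsf{dead}$ by an $\varepsilon$-move to one of two dead-end modes, according to who wins at the target.
3. We split each remaining move $(\kappa,p)$ in two. The first part is an $\varepsilon$-move to a fresh mode with the same owner and priority 0, whose only move is $(\kappa,p)$.

This gives a parity game $\mathcal G$ over the core graph with $O(q)$ modes. Owners, moves and priorities depend only on the mode and on whether the vertex is busy or a hub.

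A position is *silent* if it has only $\varepsilon$-moves, possibly none. Every other position has a single move $(\kappa,p)$, where $\kappa=1$ at a busy vertex and $\kappa$ is a colour at a hub. Such a position is *direct* if it belongs to the natural owner of its vertex, and *indirect* otherwise. Indirect positions have two properties.

**(I1)** Fix a chain and a mode that is indirect on it. The vertices at which the ranked player wins form a downward closed set.

Indeed, if the ranked player is the natural owner of the chain, successor sets grow along the chain, and the opponent chooses. Otherwise successor sets shrink, and the ranked player chooses.

**(I2)** Let $v$ on side $+$ and $w$ on side $-$ be both busy or both hubs. If Con wins an indirect position $(v,p)$, then she wins $(w,p)$.

Indeed, at busy vertices Env chooses, and the cross edges make every successor of $w$ a successor of $v$. At hubs Con chooses, and they make every $c$-successor of $v$ a $c$-successor of $w$.

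### B. Free Games

Fix a side. Let $X$ be its ranked player and $Y$ the opponent. For an arc $e:J\to J'$ and a mode $p$, we define a *landing vertex* $z(e,p)\in J'$.

- If $X$ is the natural owner of $J$, it is the least $y$ such that $X$ wins $(y,p)$ in $\mathcal G$. If there is none, it is the largest vertex of $J'$.
- If $Y$ is the natural owner of $J$, it is the greatest $y$ such that $Y$ wins $(y,p)$ in $\mathcal G$. If there is none, it is the smallest vertex of $J'$.

The *free game* is played on the positions of this side, with the same priorities and silent moves. An indirect position ends the play in favour of its winner in $\mathcal G$. At a direct position with move $(\kappa,p)$, the owner does one of the following.

- The owner follows a cross edge of class $\kappa$ to some $w$. This ends the play in favour of the winner of $(w,p)$ in $\mathcal G$.
- The owner picks an arc $e$ of class $\kappa$ out of the current chain. The play continues at $(z(e,p),p)$, whatever the current vertex is.

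In the *budgeted* free game, the play also carries a leaf $r$, initially the leaf of the starting vertex. An arc with map $f$ replaces $r$ by $f(r)$. If $f(r)$ is undefined, $X$ loses.

**Lemma VIII.1** Every position has the same winner in $\mathcal G$ and in the budgeted free game.

*Proof.* The budgeted game is determined, so it suffices to show that its winner also wins $\mathcal G$. The winner runs both games side by side, on the same chain and in the same mode. Let $y$ be the vertex in $\mathcal G$, let $z$ be the vertex in the free game, and let $r$ be the budget. Initially they are equal.

Silent moves and cross edges are the same along a chain, and are copied. On reaching a position known to be winning in $\mathcal G$, the winner *switches* to a winning strategy from there. If no switch occurs, the two plays have the same priorities. It remains to treat indirect positions and arcs. For an arc $e$ with map $f$ and new mode $p$, write $r'=f(r)$ and $z'=z(e,p)$.

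**Case 1:** $X$ wins the budgeted game. Then $X$ maintains $r\le y\le z$.

- At an indirect position, $X$ wins at $z$. By (I1), $X$ wins at $y$ and switches.
- Suppose that the strategy of $X$ picks $e$. As $r'\le f(y)$, all vertices up to $r'$ are available in $\mathcal G$. If $r'\le z'$, then $X$ moves to $r'$. Otherwise $z'$ is not the largest vertex, so $X$ wins $(z',p)$, moves there, and switches.
- Suppose that $Y$ moves along an edge of $e$ to $y'$. Then $y'\ge f(y)\ge r'$. If $y'>z'$, then $X$ wins $(y',p)$ and switches. Otherwise the invariant holds.

**Case 2:** $Y$ wins the budgeted game. Then $Y$ maintains $z\le y\le r$.

- At an indirect position, $Y$ wins at $z$. By (I1), $Y$ wins at $y$ and switches.
- Suppose that the strategy of $Y$ picks $e$. As $r'\ge f(y)$, all vertices from $r'$ upwards are available. If $r'\ge z'$, then $Y$ moves to $r'$. Otherwise $z'$ is not the smallest vertex, so $Y$ wins $(z',p)$, moves there, and switches.
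- Suppose that $X$ moves along an edge of $e$ to $y'$. Then $r'$ is defined and $y'\le f(y)\le r'$. If $y'<z'$, then $Y$ wins $(y',p)$ and switches. Otherwise the invariant holds. ∎

### C. Cost Games

We next replace the budget by a condition on the limit of the play. The *cost game* of a side is its free game, without a budget, and with costs on the moves.

On side $-$, the arc $B^-\to H_c^-$ costs $c-1$, and all other moves cost 0.

On side $+$, Env holds a *flag*, initially down. He may raise it at any direct position on $B^+$, before Con moves. It is lowered only after the next arc $H^+\to B^+$. Intuitively, the flag declares that the current routine is finished. The costs are as follows.

- An arc out of $B^+$ costs 1 if the flag is down, and 0 if it is up.
- The arc of colour $c$ costs $c$, except that colour 3 costs 2 if the flag is down.
- All other moves cost 0.

Finite plays are won as in the free game. The ranked player wins an infinite play exactly when that player wins it in the free game and its sequence of costs is even. By (F2), cost games are determined, with memory bounded in terms of $k$.

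**Lemma VIII.2** There is an $n=O(q)$, depending only on $q$ and $k$, such that the following hold on each side.

(a) If the ranked player wins $\mathcal G$ from a position on $B^+$ or on side $-$, that player also wins the cost game from it.

(b) If $T=T_n$, the converse holds for the positions $(b^\pm,p)$.

*Proof.* (a) The ranked player follows a winning strategy of the budgeted game, which exists by Lemma VIII.1. On side $-$, a move of cost $i$ applies $f_i$ to the budget. So the costs are even by Lemma II.1(a).

On side $+$, Env raises the flag as soon as he may do so with a final budget $r$. The budget then stays final until the next colour. Define a leaf $\rho$ by $\rho=r$, except that $\rho=f_1(r)$ on $H^+$ with the flag down. In that exceptional case $r$ is not final, so $\rho$ lies in the block of $r$.

Each move of cost $i$ changes $\rho$ to a leaf $\rho'$ with $\rho\to_i\rho'$. Indeed, an arc out of $B^+$ applies $f_1$ to $\rho$ if the flag is down, and fixes $\rho$ if it is up. An arc of colour $c$ gives $\rho'=h_c(r)$. This equals $f_2(\rho)$ if $c=3$ and the flag is down, and $f_c(\rho)$ otherwise. So the costs are again even.

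(b) Fix a strategy of the ranked player as in (F2). Consider its plays from the positions $(b^\pm,p)$ that this player wins in the cost game. Form a graph $G^\pm$ whose vertices are the configurations (position, flag if any, memory) that occur at the start of these plays or just after an arc. Join consecutive configurations by an edge carrying the cost of the arc between them.

Every position in $G^\pm$ has the form $(b^\pm,p)$ or $(z(e,p),p)$. So $G^\pm$ has at most $n=O(q)$ vertices, whatever $T$ is. Its infinite paths come from tails of winning plays, so they are even. By Lemma II.1(c), the costs of every play under consideration are affordable in $T_n$.

By Lemma VIII.1, it now suffices to show that the budget stays defined along these plays. On side $-$, this is exactly affordability. On side $+$, let $\rho$ be the leaf obtained from the largest leaf by applying $f_i$ for each cost $i$ so far. We claim that the budget $r$ is defined and satisfies:

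- $r|_1\ge\rho|_1$ when the flag is up;
- $r\ge\rho$ on $B^+$ with the flag down;
- $r>\rho$ on $H^+$ with the flag down.

This holds initially, and raising the flag preserves it. With the flag up, arcs out of $B^+$ preserve both blocks. With the flag down, they preserve the claim because $d(r)\ge f_1(r)\ge f_1(\rho)$ and $r>f_1(\rho)$.

For colour 3 with the flag down, $r>\rho$ gives $f_1(r)\ge\rho$, and hence $h_3(r)\ge f_2(\rho)$. In all other cases, an arc of colour $c$ gives $h_c(r)\ge f_c(r)\ge f_c(\rho)$, since $f_c$ depends only on the block when $c\ge2$. ∎

### D. The Lower Bounds

*Proof of Theorem VI.1.* Let $T=T_n$, with $n$ as in Lemma VIII.2. The games from $s^+$ and $s^-$ are identical until they leave these states, and they then enter $\mathcal G$ at $(b^+,p)$ and $(b^-,p)$ for the same $p$. So it suffices to assume that Con wins $(b^+,p)$ and show that she wins $(b^-,p)$.

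By Lemma VIII.2(b) and determinacy, she has a winning strategy $\sigma$ from $(b^+,p)$ in the cost game of side $+$. By the same lemma, it suffices for her to win the cost game of side $-$ from $(b^-,p)$.

She keeps a *shadow play* on side $+$ that follows $\sigma$. The two plays always have the same mode, and are both at busy vertices or both at hubs. A *round* ends whenever an arc into a hub chain is taken. Let $\pi$ be the largest priority so far in the current round. There are four kinds of position.

**Case 1: silent positions.** Moves are copied between the plays. If a player is stuck, it is Env, since $\sigma$ is winning.

**Case 2: indirect positions.** Both plays end. Con wins the shadow play, so she wins the real play by (I2).

**Case 3: direct busy positions,** with move $(1,p')$. Con lets Env raise the flag in the shadow play if $\pi\ge1$, and then consults $\sigma$.

- If $\sigma$ picks $B^+\to B^+$, she picks $B^-\to B^-$.
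- If $\sigma$ picks $B^+\to H^+$, she picks $B^-\to H^-_c$, where $c=\pi+1$ if $\pi\ge1$, and $c=3$ if $\pi=0$. This is a colour because $\pi\le2k+1$.
- If $\sigma$ follows a cross edge to $w$, then she wins $(w,p')$ in $\mathcal G$. She picks the arc $e$ from $B^-$ to the chain of $w$. By the definition of the landing vertex, she wins $(z(e,p'),p')$ in $\mathcal G$. By Lemma VIII.2(a), she wins the cost game from there, and she drops the shadow play.

**Case 4: direct hub positions,** with move $(c',p')$, where the real play is on $H_c^-$. If Env picks the arc to $B^-$, then $c'=c$, and Con lets him pick the arc of colour $c$ in the shadow play.

Otherwise he follows a cross edge into $B^+$. In the shadow play, he could have picked the arc $e$ of colour $c'$. So Con wins the cost game from $(z(e,p'),p')$ with the flag down. By Lemma VIII.2(a), she wins this position in $\mathcal G$. By the definition of the landing vertex, Env then wins $(y,p')$ for no $y\in B^+$. So the real play ends in Con's favour.

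It remains to consider infinite plays in which the shadow is never dropped. Both plays have the same priorities. We must show that the priorities and the real costs are both even. Since $\sigma$ is winning, we know the following.

$$\text{If the shadow costs are even, then the priorities are even.}\tag{1}$$

Suppose first that there are finitely many rounds. Then the real costs are eventually 0. If the last round has only priority 0, we are done. Otherwise, either the flag is eventually up for good or only finitely many arcs are taken. In both cases the shadow costs are eventually 0, and (1) applies.

Suppose now that there are infinitely many rounds. At the end of a round, the flag is up exactly when $\pi\ge1$. The colour chosen there has the following costs.

| Largest priority of the round | Colour | Shadow cost | Real cost |
|---|---|---|---|
| $\pi=0$ | 3 | 2 | 2 |
| $\pi\ge1$ | $\pi+1$ | $\pi+1$ | $\pi$ |

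All other shadow costs are at most 1, and all other real costs are 0. Let $\pi^*$ be the limit superior of the priorities. If $\pi^*$ were odd, the shadow costs would have the even limit superior $\pi^*+1$, contradicting (1). So $\pi^*$ is even. The real costs have limit superior $\max(\pi^*,2)$, which is even as well. Hence Con wins. ∎

*Proof of the lower bound in Theorem VI.3.* Let $R$ be direct, of index $k$, and with $q$ modes. We use the plants without cross edges. Then $\mathcal G$ has no indirect positions, and the rules of the cost games depend only on the chain, the mode and the flag. After identifying the vertices of each chain, the two cost games do not depend on $T$.

We can therefore fix the strategies in the proof of Lemma VIII.2(b), and the graphs $G^+$ and $G^-$, before choosing $T$. By Lemma II.1(b), each graph maps into a tree with at most $n=O(q)$ leaves. Let $T$ be the union of these two trees. The paths of both graphs are affordable in $T$, and this is the only property of $T_n$ that we used.

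The proof of Theorem VI.1 now applies, with the cases for cross edges and indirect positions vacuous. So if $R$ accepts $E_T^+$, it accepts $E_T^-$. By Lemma V.1, $R$ is incorrect on a plant with $O(q)$ states. ∎
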